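# The Capacity of the Reed-Muller Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reed-Muller sieve is a sensing matrix whose columns are quaternary chirps of length $N$. It was proposed for identifying the support of a sparse signal whose entries need not be independent. This paper asks how much information the measurements carry when the nonzero entries are all equal. The answer is $\frac12N\log_2N$ bits, half the value for a matrix with independent entries from the same alphabet. No matrix of chirps identifies a random support of larger entropy, and a random subsample of the sieve with at most $N^{3-\epsilon}$ columns identifies one of smaller entropy. With $N^{1+\gamma}$ columns, $0<\gamma<2$, the threshold is at sparsity $N/(2\gamma)$. Linear sparsity is shown to be attainable for every polynomial number of columns, and for all complex signals simultaneously when $\gamma<1/2$. The main tool is a sharp anticoncentration inequality for sums of random chirps.

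## I. Introduction

A sensing matrix $\Phi$ with $N$ rows and $\mathcal C$ columns is useful only if the measurements $f=\Phi\alpha$ determine the $k$-sparse signal $\alpha$. When the nonzero entries of $\alpha$ are equal, this is a question about coin weighing [7], [8]. If $\Phi$ has independent entries from $\{\pm1,\pm i\}$ and $k$ is of order $N$, then each measurement supplies about $\log_2N$ bits. The support can be identified until its entropy reaches $N\log_2N$.

Calderbank, Howard and Jafarpour [1] replaced independent entries by exponentiated second order Reed-Muller codewords. Their aim was to identify the support for $k=O(N)$ without assuming independent signal entries. The hypothesis of their main theorem forces $k=O(N/\sqrt{\log\mathcal C})$, and guarantees based on coherence and conditioning also lose logarithmic factors [2]–[4]. Linear sparsity is known for some structured matrices with $\mathcal C=O(N)$ columns [5]. We know of no such result for chirp matrices with $N^{1+\gamma}$ columns, by any decoder.

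We ask where the limit for the sieve lies. Experiments with $\ell_1$ minimization find that Delsarte-Goethals frames behave like Gaussian matrices [6], which suggests that the limit should be that of a random matrix. We show that it is exactly half as large.

The obstruction is arithmetic. Every sum of chirps belongs to the Barnes-Wall lattice, whose index in $\mathbb Z[i]^N$ is $N^{N/2}$, so half the bits of $f$ are redundant. The harder task is to show that nothing more is lost. A random chirp contains only $O(\log^2N)$ random bits, so its rows cannot be treated separately. We prove that a sum of $N/2$ random chirps, with any nonzero amplitudes, nevertheless takes no value with probability above $N^{-N/2+o(N)}$.

The upper bound applies to every matrix of chirps, including the Delsarte-Goethals sieves of [1]. The matching lower bound applies to random subsamples of the largest sieve. It concerns identifiability, and we do not give an efficient decoder.

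The connection between Barnes-Wall lattices, Clifford groups and stabilizer states is known [10], [11], and Kalra and Sinha [12] have applied it to stabilizer rank. We use the Fourier method for concentration functions [13], and an induction in the spirit of Wei's analysis of Reed-Muller codes [14]. Linear independence of the columns of a matrix of independent signs is studied by Ferber, Sah, Sawhney and Zhu [9]. Section VI proves an analogue for chirps by the standard device of reduction modulo a prime.

## II. Two Properties of the Barnes-Wall Lattice

Throughout, $N=2^m$ tends to infinity and logarithms are binary.

Let $X$ be a finitely supported random element of a discrete abelian group. For a character $\theta$ put $\widehat X(\theta)=\mathbb E\,\theta(X)$, and take norms with respect to Haar probability measure on the characters. The norm $\|\widehat X\|_s$ is unchanged when an injective homomorphism is applied to $X$. By Parseval's identity, $\|\widehat X\|_{2h}^{2h}$ is the probability that two independent sums of $h$ copies of $X$ coincide. For independent $X_j$, Fourier inversion and Hölder's inequality give
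$$\max_v\Pr[X_1+\dots+X_s=v]\le\prod_{j=1}^s\|\widehat X_j\|_s.\tag{1}$$

Let $\lambda=1+i$. The Barnes-Wall lattices are defined by
$$\Lambda_0=\mathbb Z[i],\qquad\Lambda_{n+1}=\{(u,u+\lambda v):u,v\in\Lambda_n\}.\tag{2}$$
Thus $\Lambda_n=\Lambda_1^{\otimes n}$, and $V_n=\Lambda_n/\lambda\Lambda_n$ is a binary vector space of dimension $2^n$.

Coordinates are indexed by $x\in\mathbb F_2^n$. The Pauli group consists of the operators $i^cX^aZ^b$, where $X^a$ shifts by $a$ and $Z^b$ multiplies by $(-1)^{bx^\top}$. Modulo scalars it is the symplectic space $\mathbb F_2^{2n}$, which has $\ell_n=\prod_{j=1}^n(2^j+1)$ maximal isotropic subspaces, called Lagrangians. We use the following known facts.

- The set $M_n$ of minimal vectors of $\Lambda_n$ consists of the stabilizer states, four scalar multiples of each, with squared norm $2^n$. For each Lagrangian $L$, the set $M(L)\subset M_n$ of joint eigenvectors of $L$ is a Pauli orbit of size $2^{n+2}$. These orbits partition $M_n$ [11, Section 2 and Theorem 3.4].
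- The finite Clifford group preserves $\Lambda_n$, is transitive on $M_n$, and acts on $\mathbb F_2^{2n}$ as the full symplectic group [10], [11].
- Join two Lagrangians when they meet in dimension $n-1$. The symplectic group is transitive on the ordered edges of this graph, whose eigenvalues are $2^{n-j+1}-2^j-1$ for $0\le j\le n$ [15, Theorem 9.4.3].

Every nontrivial eigenvalue is at most half the degree in magnitude. Hence, for a uniform ordered edge $(L,L'')$ and nonnegative functions $g_1,g_2$,
$$\mathbb E\,g_1(L)g_2(L'')\le\tfrac12\big(\mathbb Eg_1\,\mathbb Eg_2+\|g_1\|_2\|g_2\|_2\big).\tag{3}$$

The first property describes how a minimal vector splits into halves.

**Proposition 1.** Let $L$ be a uniform Lagrangian, let $\psi,\psi'$ be independent and uniform in $M(L)$, and put $\psi''=(\psi'-\psi)/\lambda$.

- (P1) The residue $e_L\in V_n$ of $\psi$ depends only on $L$. Given $L$, the residue of $\psi''$ is uniform on a subspace $T_L$ of $V_n$.
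- (P2) The pair $(\psi,\psi')$ is uniform on a subset of $M_{n+1}$ of density at least $1-2^{-n-1}$.
- (P3) The vectors $\psi,\psi'$ are parallel with probability $2^{-n}$. Given that they are not, $\psi''$ is uniform on $M_n$, and its Lagrangian $L''$ makes $(L,L'')$ a uniform ordered edge.

*Proof:* Every Pauli operator $g$ satisfies $(g-1)\Lambda_n\subset\lambda\Lambda_n$. It suffices to check this for $i$, $X$ and $Z$ on the basis $(1,1),(0,\lambda)$ of $\Lambda_1$. So $e_L$ is well defined. The identity
$$gh-1=(g-1)+(h-1)+(g-1)(h-1)$$
shows that $g\mapsto\lambda^{-1}(g-1)$ is a homomorphism into the additive group of endomorphisms of $V_n$. Writing $\psi'=g\psi$ with $g$ uniform gives (P1).

It follows that $(\psi,\psi')$ lies in $\Lambda_{n+1}$. It has squared norm $2^{n+1}$, so it is minimal. There are $\ell_n4^{n+2}$ such pairs among $\ell_{n+1}2^{n+3}$ minimal vectors, which gives (P2).

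If $\psi,\psi'$ are not parallel then they are orthogonal, so $\|\psi''\|^2=2^n$ and $\psi''\in M_n$. The elements of $L$ with eigenvector $\psi''$ are those for which $\psi$ and $\psi'$ have the same eigenvalue, and they form a hyperplane of $L$. Clifford invariance now gives (P3). ∎

The second property is that the lattice has few points in any ball.

**Lemma 1.** For all $z\in\mathbb C^N$ and $\sigma>0$,
$$\log\sum_{v\in\Lambda_m}e^{-\|v-z\|^2/\sigma}\le N\log^+\frac{\sigma}{\sqrt N}+N(3+\sqrt m).$$

*Proof:* Let $\Theta_n(\sigma)$ be the supremum over $z$ of the sum for $\Lambda_n$. Then $\Theta_0(\sigma)\le(1+\sqrt{\pi\sigma})^2\le8\max(1,\sigma)$, and (2) gives $\Theta_{n+1}(\sigma)\le\Theta_n(\sigma)\Theta_n(\sigma/2)$. Hence
$$\log\Theta_m(\sigma)\le N\big(3+\mathbb E(\log\sigma-B)^+\big),$$
where $B$ is binomial with parameters $m$ and $1/2$. Finally, $\mathbb E|B-m/2|\le\sqrt m$. ∎

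## III. The Reed-Muller Sieve

A *chirp* is a vector $\varphi_Q(x)=i^{xQx^\top}$, where $Q$ is an $m\times m$ binary symmetric matrix and the exponent is computed modulo 4. We leave chirps unnormalized.

A *sieve* is any matrix whose columns are chirps. For odd $m$, the $DG(m,r)$ sieve of [1] has $N^{r+1}$ columns, and it contains every chirp when $r=(m-1)/2$. A *random sieve* has $\mathcal C$ independent uniform chirps as its columns.

If $Q$ has size $n+1$, leading block $P$ of size $n$, and last row $(b,d)$, then
$$\varphi_Q=(\varphi_P,\ i^dZ^b\varphi_P).\tag{4}$$
By (P2) and induction, every chirp is a minimal vector of $\Lambda_m$.

### A. Short Relations

Fix a prime $q\equiv1\pmod4$ with $\sqrt N\le q\le2\sqrt N$, which exists for large $N$, and a Gaussian prime $\varpi$ of norm $q$. The index of $\Lambda_m$ in $\mathbb Z[i]^N$ is a power of two, so $\Lambda_m/\varpi\Lambda_m=\mathbb F_q^N$. Columns that are linearly independent modulo $\varpi$ are linearly independent over $\mathbb C$.

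**Lemma 2.** Fix $r$ and $0<\delta<1$. With probability $1-o(1)$, every set of at most $N^{1-\delta}$ columns of a random sieve with $\mathcal C\le N^{r+1}$ is linearly independent modulo $\varpi$.

*Proof:* Fix $s$ columns, $2\le s\le N^{1-\delta}$, and $s$ nonzero coefficients in $\mathbb F_q$. Put $t=\lfloor\delta m/2\rfloor$, $n=m-t$ and $h=\lfloor s/2\rfloor$. Condition on the diagonals and the leading $n\times n$ blocks $P_j$ of the $s$ matrices.

For each unit vector $y\in\mathbb F_2^t$, the restriction of column $j$ to the rows $(x,y)$ is a fixed unit times $Z^b\varphi_{P_j}$. The vectors $b$ are uniform and independent over all pairs $(j,y)$. So each restriction is uniform on a basis of $\mathbb F_q^{2^n}$.

Two sums of $h$ draws from a basis can coincide only if no basis vector is drawn exactly once. At most $h$ distinct vectors are then drawn, which has probability at most
$$\binom{2^n}{h}\Big(\frac h{2^n}\Big)^{2h}\le(2N^{-\delta/2})^h.$$
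Apply (1) to $2h$ of the summands, once for each $y$. The relation holds with probability at most $(2N^{-\delta/2})^{ht}=2^{-\Omega(m^2s)}$. There are only $(\mathcal Cq)^s=2^{O(ms)}$ relations of length $s$ to exclude. ∎

## IV. The Identification Threshold

Let $S$ be a uniform set of $k\le\mathcal C/2$ column indices, and let $f$ be the sum of these columns. The entropy of the support is $H=\log\binom{\mathcal C}{k}$. We say that $S$ is *identified* if no other set of indices has the same sum. For a random sieve, probabilities refer to both the matrix and the support. The following theorem is the main result.

**Theorem 1.** Fix $0<\epsilon<1/2$ and an integer $r\ge1$.

- (a) If $H\ge(\frac12+\epsilon)N\log N$, then for every sieve, every decoder recovers $S$ from $f$ with probability $o(1)$.
- (b) If $H\le(\frac12-\epsilon)N\log N$, then a random sieve with $\mathcal C\le N^{3-\epsilon}$ identifies $S$ with probability $1-o(1)$.
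- (c) If $k\le N/2^{r+2}$, then a random sieve with $\mathcal C\le N^{r+1}$ identifies $S$ with probability $1-o(1)$.

Parts (b) and (c) rest on the next theorem, which is proved in Section V.

**Theorem 2.** A uniform chirp $\varphi$ of length $N$ satisfies $\|\widehat\varphi\|_{N/2}\le N^{-1+o(1)}$. Consequently, for independent uniform chirps $\varphi_1,\dots,\varphi_s$ and any nonzero complex numbers $\alpha_1,\dots,\alpha_s$,
$$\max_v\Pr\Big[\sum_{l=1}^s\alpha_l\varphi_l=v\Big]\le N^{-(1-o(1))\min(s,N/2)}.\tag{5}$$
Furthermore, let $Y$ be the second half of a sum of $j\le2^{n-1}$ independent uniform chirps of length $2^{n+1}$. Let $Y'$ be obtained by redrawing each $(b,d)$ in (4) while keeping each $P$. Then
$$\Pr[Y=Y']\le2^{-(1-o(1))nj}.\tag{6}$$
The terms $o(1)$ depend only on the length of the chirps.

*Proof of Theorem 1:* (a) Sampling without replacement gives $\mathbb E\|f-\mathbb Ef\|^2\le kN$. So with probability at least $1-1/m$, the vector $f$ lies in a fixed ball of squared radius $mkN$. By Lemma 1 with $\sigma=mk$, this ball contains at most $2^R$ points of $\Lambda_m$, where
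$$R=N\log^+(k/\sqrt N)+O(N\sqrt m).$$
Any decoder therefore succeeds with probability at most $1/m+2^{R-H}$. If $k\le Nm^2$ then $R\le(\frac12+o(1))N\log N$. If $k>Nm^2$ then $R=o(k)$, while $H\ge k$. In both cases $H-R\to\infty$.

For (b) and (c) we may fix $S$, since the columns are independent and identically distributed. Suppose that $S'\ne S$ has the same sum. Every chirp has $\varphi_Q(0)=1$, so $J=S\setminus S'$ and $J'=S'\setminus S$ have a common size $j$. By Lemma 2 we need only exclude $2j>N^{1-\delta}$, for a constant $\delta$ of our choice.

(b) Take $\delta=\epsilon/4$. By (5), the sets $S'$ with $2j\ge N/2$ contribute total probability at most $2^HN^{-(1-o(1))N/2}=o(1)$. Since $k\le H\le Nm$, each remaining value of $j$ contributes at most
$$\Big(\frac{e^2k\mathcal C}{j^2}\Big)^jN^{-(2-o(1))j}\le N^{-(\epsilon-2\delta-o(1))j}.$$
These bounds sum to $o(1)$.

(c) Take $\delta=1/(8r+16)$, and fix $J\subset S$ of size $j$. For $m-r-1\le n\le m-1$, let $Y_n$ be the sum of the columns in $J$, restricted to the rows whose last nonzero bit is in position $n+1$. This vector is determined by the leading blocks of size $n+1$. Let $\rho_n$ be the conditional probability, given the leading blocks of size $n$, of the value that $Y_n$ actually takes. Since $j\le2^{n-1}$, inequality (6) gives $\mathbb E\rho_n\le N^{-(1-o(1))j}$.

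Call $J$ *typical* if $\rho_n\le N^{-(1-2\delta)j}$ for all $r+1$ values of $n$. By Markov's inequality, $J$ is atypical with probability at most $N^{-(2\delta-o(1))j}$. There are at most $(2eN^\delta)^j$ choices of $J$. So with probability $1-o(1)$, every $J$ with $2j>N^{1-\delta}$ is typical.

Now reveal the blocks in order of size. For any fixed $v$, the probability that $J$ is typical and has sum $v$ is at most $N^{-(r+1)(1-2\delta)j}$. The sum over $J'$ is independent of the columns in $J$, and there are at most $N^{(r+2\delta+o(1))j}$ pairs $(J,J')$. Their total contribution is at most $N^{-(3/4-o(1))j}$, which again sums to $o(1)$. ∎

**Remark 1.** For a random sieve with $\mathcal C=N^{1+\gamma}$ and $0<\gamma<2$, the threshold is $k=(1+o(1))N/(2\gamma)$. For $r\ge1$, part (a) shows that the $DG(m,r)$ sieve fails once $k\ge(1+\epsilon)N/(2r)$. The proof of (a) applies to any matrix with columns in $M_m$, so restoring the linear terms of the Reed-Muller code does not help.

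**Remark 2.** Suppose instead that the matrix has independent uniform entries from $\{\pm1,\pm i\}$, with $\mathcal C=N^{O(1)}$ and $k$ known. A competitor with $|J|=j$ has the same sum with probability at most $(2j)^{-N}$. The union bound then succeeds whenever $H\le(1-\epsilon)N\log N$. This is the factor of two lost by the sieve.

**Remark 3.** Consider the deterministic sieve of all chirps, with $N/2\le k\le N^{1+o(1)}$. Independent draws of $k$ chirps are distinct with probability $1-o(1)$, so (5) bounds the Shannon entropy of $f$ from below. Lemma 1 with $\sigma=k$ and Gibbs' inequality bound it from above. The entropy is $(\frac12+o(1))N\log N$. In particular, (5) is sharp in this range.

**Remark 4.** Distinct points of $\Lambda_m$ are at distance at least $\sqrt N$. An identified support is therefore still determined after adding any noise whose norm is less than half that of a column.

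## V. The Sieving of Characters

We now prove Theorem 2 by showing that a suitable Fourier norm is almost halved each time the length doubles. The gain comes from the $2^{2^n}$ characters of $V_n$, very few of which can correlate with a given function of $L$.

For a nonempty set $A$ of characters $c:V_n\to\{\pm1\}$, define
$$F_A(v)=\mathbb E_{c\in A}\,c(v),\qquad p(A)=\mathbb E_LF_A(e_L)^2,\qquad\eta(A)=2^{-n}\log|A|.$$
We first record the weak bound
$$p(A)\le1-\eta(A)^2.\tag{7}$$
The tensor products of $(1,1)$ and $(0,\lambda)$ are minimal vectors, and their residues form a basis of $V_n$. Apply a uniform Clifford operator to obtain a random basis $(v_l)$, each member of which is distributed as $e_L$. A character is determined by its values on a basis. Subadditivity of entropy, with the bound $h_2(y)\le2\sqrt{y(1-y)}$ for binary entropy, gives
$$\log|A|\le\sum_l\sqrt{1-F_A(v_l)^2}.$$
Taking expectations and applying Jensen's inequality proves (7).

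**Lemma 3.** Let $n\ge1$, and let $A$ be a nonempty set of characters of $V_{n+1}$. There are sets $A_0,A_1$ of characters of $V_n$ with $4^{-n}|A|\le|A_0||A_1|\le|A|$ such that, writing $p_l=p(A_l)$,
$$p(A)\le\min\Big\{p_0,\ p_1,\ \tfrac12(1+\sqrt{p_0})\sqrt{p_0p_1}\Big\}+4\cdot2^{-n}.\tag{8}$$

*Proof:* Identify $V_{n+1}$ with $V_n\times V_n$ through the parameters $(u,v)$ in (2). Partition $A$ into fibers according to the second component of the character. Split each fiber according to the binary expansion of its size, and collect the parts of equal size. This partitions $A$ into at most $2^n+1$ pieces, in each of which all nonempty fibers have the same size.

The pieces smaller than $4^{-n}|A|$ make up less than a fraction $2^{1-n}$ of $A$. By convexity, some piece $B$ with $|B|\ge4^{-n}|A|$ satisfies $p(A)\le p(B)+2^{1-n}$.

Let $A_1$ be the projection of $B$ onto the second component, and let $B_c$ be the fiber over $c\in A_1$. Let $A_0$ be a fiber maximizing $p(B_c)$. Then $|A_0||A_1|=|B|$. With $v$ uniform in $T_L$, properties (P1) and (P2) give
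$$p(B)\le\mathbb E_{L,v}F_B(e_L,v)^2+2^{-n-1}.$$

Let $c,c'$ be independent and uniform in $A_1$. Orthogonality on $T_L$, followed by $2ab\le a^2+b^2$, gives
$$\begin{aligned}\mathbb E_vF_B(e_L,v)^2&=\mathbb E_{c,c'}\big[\mathbf 1\{c=c'\text{ on }T_L\}\,F_{B_c}(e_L)F_{B_{c'}}(e_L)\big]\\&\le\mathbb E_c\big[F_{B_c}(e_L)^2\,g_c(L)\big],\end{aligned}$$
where
$$g_c(L)=\Pr_{c'}[c'=c\text{ on }T_L]=\mathbb E_v\,c(v)F_{A_1}(v).$$

We bound the average over $L$ in three ways.

- Using $g_c\le1$ gives $p_0$.
- Using $F_{B_c}^2\le1$ gives $\mathbb E_{L,v}F_{A_1}(v)^2$, which is at most $p_1+2^{-n}$ by (P3).
- Using $g_c(L)\le\mathbb E_v|F_{A_1}(v)|$, then (P3), (3) and $F_{B_c}^4\le F_{B_c}^2$, gives $\frac12(p_0\sqrt{p_1}+\sqrt{p_0p_1})+2^{-n}$.

Adding the errors proves (8). ∎

**Lemma 4.** For fixed $\eta>0$, every set $A$ of characters of $V_n$ with $\eta(A)\ge\eta$ satisfies $p(A)\le2^{-n+o(n)}$, uniformly in $A$.

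*Proof:* Put $\Psi(p)=p/(1-\sqrt p)^4$ for $0\le p<1$. Both $\Psi$ and $\Psi'(p)=(1+\sqrt p)/(1-\sqrt p)^5$ are increasing, and $\log\Psi$ is convex as a function of $\log p$. For $u=\sqrt{p_0}$,
$$\Psi\Big(\frac{p_0(1+u)^2}4\Big)=\frac{4(1+u)^2}{(2+u)^4}\,\Psi(p_0)\le\frac14\Psi(p_0).$$
The convexity just noted therefore gives
$$\Psi\Big(\tfrac12(1+\sqrt{p_0})\sqrt{p_0p_1}\Big)\le\tfrac12\sqrt{\Psi(p_0)\Psi(p_1)}.\tag{9}$$

Fix $D\ge10$. Let $K_n$ be the maximum of $\eta(A)^D\Psi(p(A))$ over sets of at least two characters of $V_n$. It is finite by (7).

Take a set $A$ attaining $K_{n+1}$, and write $p=p(A)$ and $\zeta=\eta(A)$. Apply Lemma 3. Let $p_*$ be the minimum in (8), and let $\bar\zeta$ be the mean of $\eta(A_0)$ and $\eta(A_1)$. Then $\zeta-n2^{-n}\le\bar\zeta\le\zeta$. By (7) we have $1-\sqrt p\ge\zeta^2/2$, so
$$\Psi(p)\le16\zeta^{-8},\qquad\Psi'(p)\le64\zeta^{-10}.$$
If $\bar\zeta=0$, these bounds give $K_{n+1}\le16n2^{-n}$. Otherwise $p_*<1$, and the mean value theorem gives
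$$K_{n+1}\le\bar\zeta^D\Psi(p_*)+(16Dn+256)2^{-n}.$$

Write $\eta(A_0)$ and $\eta(A_1)$ as $\bar\zeta(1\pm y)$ with $y\ge0$. If $y\ge1/D$, we use the larger of the two sets and obtain
$$\bar\zeta^D\Psi(p_*)\le(1+y)^{-D}K_n\le K_n/2.$$
If $y<1/D$, we use (9) and obtain
$$\bar\zeta^D\Psi(p_*)\le\tfrac12(1-y^2)^{-D/2}K_n\le\frac{K_n}{2-1/D}.$$
In every case $K_{n+1}\le K_n/(2-1/D)+O(Dn2^{-n})$. Hence $K_n=O_D\big((2-1/D)^{-n}\big)$. A set with $\eta(A)\ge\eta$ has $p(A)\le\eta^{-D}K_n$, and $D$ is arbitrary. ∎

Next we pass from $V_n$ to the whole lattice. For a character $\theta$ of $\Lambda_n$, put
$$\beta_\theta(L)=\mathbb E_{\psi\in M(L)}\theta(\psi),\qquad U_n(\theta)=\mathbb E_L\beta_\theta(L)^2.$$
Here $\beta_\theta$ is real because $M(L)=-M(L)$. In the notation of Proposition 1, $U_n$ is the Fourier transform of $\psi'-\psi$.

**Lemma 5.** The norms $a_n=\|U_n\|_{2^{n-1}}$ satisfy $a_n\le2^{-n+o(n)}$.

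*Proof:* Put $s=2^n$, and let $\xi$ be uniform on $M_{n+1}$. Multiplication by $\lambda$ is injective, so (P3) gives $a_{n+1}\le\|\widehat\xi\|_s+2^{-n-1}$. Regard $\xi$ as an element of $\Lambda_n\times\Lambda_n$. Then (P2) gives
$$a_{n+1}\le\big\|\mathbb E_L\beta_{\theta_0}(L)\beta_{\theta_1}(L)\big\|_s+2^{1-n},\tag{10}$$
where $\theta_0,\theta_1$ are independent Haar characters of $\Lambda_n$.

Multiplying $\theta_1$ by an independent uniform character $c$ of $V_n$ does not change its distribution. By (P1), it changes the expression inside the norm to
$$G(c)=\mathbb E_L\,w(L)c(e_L),\qquad w=\beta_{\theta_0}\beta_{\theta_1}.$$
Fix $\theta_0,\theta_1$ and put $u=\sqrt{U_n(\theta_0)U_n(\theta_1)}$. Then $\mathbb Ew^2\le\mathbb E|w|\le u$, and so $|G|\le u$.

Fix $\eta>0$, and let $\tau^2=2^{-n+o(n)}$ be the bound in Lemma 4. The set $A=\{c:G(c)>\tau\sqrt u\}$ has fewer than $2^{\eta s}$ elements, since otherwise Cauchy-Schwarz would give
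$$\tau\sqrt u<\mathbb E_L\,w(L)F_A(e_L)\le\sqrt{u\,p(A)}\le\tau\sqrt u.$$
The same holds for $-G$. There are $2^s$ characters in all, so
$$\big(\mathbb E_c|G(c)|^s\big)^{1/s}\le2^{\eta-1+1/s}u+\tau\sqrt u\le(2^{\eta-1+1/s}+\eta)u+\tau^2/\eta.$$

Now take the $L^s$ norm over $\theta_0,\theta_1$. Independence gives $\|u\|_s=a_n$, and (10) becomes
$$a_{n+1}\le(2^{\eta-1+1/s}+\eta)\,a_n+2^{-n+o(n)}.$$
Hence $\limsup a_n^{1/n}\le2^{\eta-1}+\eta$. Let $\eta\to0$. ∎

*Proof of Theorem 2:* For uniform $P,b,d,b',d'$, the pair
$$(i^dZ^b\varphi_P,\ i^{d'}Z^{b'}\varphi_P)$$
is uniform on $2^{n(n+1)/2}4^{n+1}$ of the $\ell_n4^{n+2}$ pairs in Proposition 1. The ratio of the two counts is $4\prod_{l=1}^n(1+2^{-l})<10$. So for $j\le2^{n-1}$,
$$\Pr[Y=Y']\le10^j\int U_n(\theta)^j\,d\theta\le(10a_n)^j.$$
Lemma 5 now gives (6).

Let $I_n=\int|\widehat\varphi|^{2^{n-1}}$ for a uniform chirp of length $2^n$, and put $h=2^{n-1}$. By (1), a sum of $h$ such chirps takes each value with probability at most $I_n$. By (4), a uniform chirp of length $2^{n+1}$ has transform
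$$\widehat\varphi(\theta_0,\theta_1)=\mathbb E_P\,\theta_0(\varphi_P)w(P),\qquad w(P)=\mathbb E_{b,d}\,\theta_1(i^dZ^b\varphi_P).$$
Parseval's identity and Cauchy-Schwarz give
$$\int|\widehat\varphi|^{2h}d\theta_0=\sum_v\Big|\mathbb E\Big[\mathbf 1\Big\{\sum_{l=1}^h\varphi_{P_l}=v\Big\}\prod_{l=1}^hw(P_l)\Big]\Big|^2\le I_n\big(\mathbb E_P|w(P)|^2\big)^h.$$
The integral of $(\mathbb E_P|w|^2)^h$ over $\theta_1$ is $\Pr[Y=Y']$ with $j=h$. Thus $I_{n+1}\le I_n(10a_n)^{2^{n-1}}$. Since $I_1\le1$,
$$\log I_m\le\sum_{n=1}^{m-1}2^{n-1}\log(10a_n)\le-(1-o(1))\frac{mN}2.$$
This is the stated bound on $\|\widehat\varphi\|_{N/2}$.

Multiplication by a nonzero $\alpha_l$ preserves Fourier norms. So (1) and monotonicity of the norms give (5) for $s\le N/2$. For larger $s$, condition on all but $N/2$ summands. ∎

## VI. Arbitrary Amplitudes

With fewer columns, neither the support nor the entries of the signal need be restricted.

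**Theorem 3.** Fix $0<\gamma<1/2$ and $0<\epsilon<1$. With probability $1-o(1)$, every set of at most $(1-\epsilon)N/(1+2\gamma)$ columns of a random sieve with $\mathcal C\le N^{1+\gamma}$ is linearly independent. In particular, the sieve is injective on the complex signals with at most $N/4$ nonzero entries.

*Proof:* We first show that (5) holds modulo $\varpi$. Let $W$ be the difference of two independent sums of $N/4$ uniform chirps, so that $\widehat W=|\widehat\varphi|^{N/2}$. Let $g(v)=\exp(i\,\mathrm{Re}\langle z,v\rangle)$, where $z$ is a Gaussian vector scaled so that $\mathbb Eg(v)=e^{-\|v\|^2/N}$.

Every chirp has squared norm $N$, so $\widehat\varphi(\theta)=e\,\mathbb E_g\widehat\varphi(\theta g)$. Jensen's inequality gives
$$|\widehat\varphi(\theta)|^{N/2}\le e^{N/2}\,\mathbb E\big[\theta(W)e^{-\|W\|^2/N}\big].$$
Average over the characters $\theta$ of $\Lambda_m/\varpi\Lambda_m$. The result is at most
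$$e^{N/2}\max_v\Pr[W=v]\sum_{v\in\Lambda_m}e^{-q\|v\|^2/N}\le N^{-(1-o(1))N/2},$$
by (5) and by Lemma 1 with $\sigma=N/q\le\sqrt N$. It follows from (1) that (5) holds in $\mathbb F_q^N$, for all nonzero coefficients in $\mathbb F_q$.

Lemma 2 excludes relations of length $s\le N^{1-\delta}$. For larger $s$, the number of possible relations is at most
$$\binom{\mathcal C}{s}q^s\le N^{(\gamma+1/2+\delta+o(1))s}.$$
In the stated range,
$$\min(s,N/2)\ge s\cdot\min\Big\{1,\ \frac{\gamma+1/2}{1-\epsilon}\Big\}.$$
The last minimum exceeds $\gamma+1/2$, so the union bound succeeds when $\delta$ is small. For the final assertion, choose $\epsilon$ so that $(1-\epsilon)/(1+2\gamma)\ge1/2$. ∎

## VII. Conclusion

Chirp measurements can determine a support whose size is proportional to the number of measurements, for any polynomial number of columns. For equal amplitudes the Barnes-Wall lattice limits the entropy of that support to $\frac12N\log N$, and random sieves with up to $N^{3-\epsilon}$ columns attain the limit. For $N^{r+1}$ random columns with $r\ge2$, we have only located the threshold between $N/2^{r+2}$ and $(1+o(1))N/(2r)$. It remains open whether the explicit $DG(m,r)$ sieves attain the upper value, and whether an efficient decoder can approach it.

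## References

[1] R. Calderbank, S. Howard and S. Jafarpour, "Sparse reconstruction via the Reed-Muller sieve," arXiv:1004.2926, 2010.

[2] R. Calderbank and S. Jafarpour, "Reed Muller sensing matrices and the LASSO," arXiv:1004.4949, 2010.

[3] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[4] A. Barg, A. Mazumdar and R. Wang, "Random subdictionaries and coherence conditions for sparse signal recovery," arXiv:1303.1847, 2013.

[5] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[6] H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration and D. L. Donoho, "Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[7] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

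[8] A. G. Djackov, "On a search model of false coins," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai, vol. 16, 1975.

[9] A. Ferber, A. Sah, M. Sawhney and Y. Zhu, "Sparse recovery properties of discrete random matrices," *Combin. Probab. Comput.*, vol. 32, 2023.

[10] G. Nebe, E. M. Rains and N. J. A. Sloane, "The invariants of the Clifford groups," *Des. Codes Cryptogr.*, vol. 24, 2001.

[11] V. Kliuchnikov and S. Schönnenbeck, "Stabilizer operators and Barnes-Wall lattices," arXiv:2404.17677, 2024.

[12] A. R. Kalra and P. Sinha, "Stabilizer ranks, Barnes Wall lattices and magic monotones," arXiv:2503.04101, 2025.

[13] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[14] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

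[15] A. E. Brouwer, A. M. Cohen and A. Neumaier, *Distance-Regular Graphs*, Springer, 1989.
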